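# When does the autoregression bootstrap work? A necessary and sufficient condition for statistics of bounded variation

Claude

*Autonomous unpublished manuscript*

The autoregression bootstrap simulates a time series from nonparametric estimates of its trend, volatility and innovation density. We determine its range of validity among all statistics whose variation is $O(T^{-1/2})$ when any one of the $T$ observations runs through a unit interval. No differentiability and no limit law are assumed. The bootstrap is consistent if and only if the sampling distribution is asymptotically unaffected by smooth perturbations of the model of size $T^{-1/2}$. This holds if and only if some method is consistent under all these perturbations. The proof shows that the bootstrap process can be coupled with the true process at the parametric rate, which non-anticipating couplings cannot attain uniformly. We assume a first-order model with Lipschitz coefficients, a drift condition and a smooth positive innovation density with 30 moments. The bootstrap uses truncated regressograms and smoothed residuals.

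*Keywords:* autoregression bootstrap; contiguity; coupling; nonparametric heteroscedastic autoregression; range of validity; Wasserstein distance

## 1. Introduction

Suppose that $X_0,\dots,X_T$ are observations from the stationary process

$$X_t=m(X_{t-1})+\sigma(X_{t-1})\varepsilon_t. \tag{1}$$

The innovations are independent with density $f$, mean 0 and variance 1, and $\theta=(m,\sigma,f)$ is unknown. The autoregression bootstrap generates

$$X_t^*=\tilde m(X_{t-1}^*)+\tilde\sigma(X_{t-1}^*)\varepsilon_t^*,\qquad X_0^*=0, \tag{2}$$

where $\tilde\theta=(\tilde m,\tilde\sigma,\tilde f)$ is a pilot estimate and the $\varepsilon_t^*$ are drawn independently from $\tilde f$.

Franke, Kreiss and Mammen (2002) proved that this scheme is consistent for kernel smoothers. So are two simpler schemes that ignore the dependence. The attraction of (2) is that it imitates the whole process, and so might work for almost any statistic. Franke, Kreiss, Mammen and Neumann (2002) established geometric ergodicity of (2), which allows further statistics to be treated one at a time. For related Markov bootstraps, see Rajarshi (1990) and Horowitz (2003). These results give sufficient conditions, and they rest on limit theory for the statistic at hand.

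We give a condition that is necessary and sufficient. It applies to every statistic that has variation $O(T^{-1/2})$ on unit intervals in each observation. The bootstrap is consistent exactly when the law of the statistic does not react to local alternatives $\theta+T^{-1/2}\eta$. Wherever it fails, every other method fails too, either at $\theta$ or along one of these alternatives. Moreover, for almost every model, in a sense made precise below, the mere existence of a limit law implies consistency.

Results of this kind are known for smooth parametric models; see Beran (1997) for the criterion and van Zwet and van Zwet (1999) for the exceptional set. We borrow their contiguity arguments. These arguments use that the fitted model is itself a local alternative, which is not so in (1), where a Lipschitz trend can be estimated only at rate $T^{-1/3}$. Our main step is to show that the statistics in our class cannot tell the fitted model from a random local alternative.

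The starting point is Lemma 4.3 of Franke, Kreiss and Mammen (2002). Under a contraction condition, it couples (2) with a copy $\tilde X$ of (1) such that $T^{-1}\sum_t\mathrm E^*|X_t^*-\tilde X_t|=o_P(1)$. We obtain $O_P(T^{-1/2})$ without contraction. A different construction is needed, because couplings that do not look ahead cannot improve uniformly on $T^{-1/3}$. Without contraction, paths driven by the same innovations need not even approach each other (Doukhan and Truquet 2026).

For independent data, bootstrap consistency has been characterized for empirical processes (Giné and Zinn 1990), linear statistics (Mammen 1992) and directionally differentiable functionals (Dümbgen 1993; Fang and Santos 2019). Putter and van Zwet (1996) obtained consistency of general substitution estimators outside sets of the first category. Kreiss, Paparoditis and Politis (2011) described the range of validity of the linear sieve bootstrap for functions of generalized means.

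Our coupling is closest to Bartl and Eckstein (2025). They showed that smoothness of both forward and backward kernels gives faster Wasserstein rates than the adapted couplings of Backhoff et al. (2022). They observe independent replicates, and their constants depend on the length of the path. Root-$T$ accuracy of smoothers in weak norms is the plug-in property of Bickel and Ritov (2003). For root-$T$ estimation of the innovation distribution, see Müller, Schick and Wefelmeyer (2009).

Section 2.1 gives the assumptions and the pilot estimates. Sections 2.2 and 2.3 contain the results on consistency, and Section 2.4 treats the approximation of the whole process. All proofs are in Section 3.

## 2. Main results: the range of validity of the bootstrap

### 2.1. The model and the pilot estimates

Fix $a,b\ge0$ and $L\ge1$. Let $\Theta(L)$ be the set of all $\theta$ with the following properties.

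**(A1)** $m$ and $\sigma$ are Lipschitz continuous with constant $L$. Furthermore, $|m(x)|\le L+a|x|$ and $1/L\le\sigma(x)\le L+b|x|$.

**(A2)** $f$ is a positive, twice continuously differentiable density with mean 0 and variance 1, and $|(\log f)''|\le L$.

**(A3)** $\gamma=(\mathrm E|\varepsilon_1|^{30})^{1/30}$ satisfies $\gamma\le L$ and $a+b\gamma\le1-1/L$.

For large $L$, condition (A2) covers normal, logistic and Student densities. If $m$ and $\sigma$ are bounded, one can take $a=b=0$, whatever their Lipschitz constants. We have not tried to minimize the number of moments. The stationary density is denoted by $\pi$ and the law of the stationary process by $P_\theta$.

For simplicity let $T=2N$. Let $h$ be the power of 2 with $T^{-1/3}\le h<2T^{-1/3}$, and divide the line into cells $c=[jh,(j+1)h)$. Let $\hat m_c$ and $\hat\sigma_c^2$ be the empirical mean and variance of those $X_t$, $1\le t\le N$, for which $X_{t-1}\in c$. For an empty cell use the values 0 and 1. For $x\in c$, let $\tilde m(x)$ and $\tilde\sigma(x)$ be the numbers nearest to $\hat m_c$ and $\hat\sigma_c$ that satisfy

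$$|\tilde m(x)|\le3L+a|x|,\qquad 1/(3L)\le\tilde\sigma(x)\le3L+b|x|. \tag{3}$$

Thus the bounds $L,a,b$ are taken as known. With $\kappa_h$ the uniform density on $[-h,h]$, put

$$\hat\varepsilon_t=\frac{X_t-\tilde m(X_{t-1})}{\tilde\sigma(X_{t-1})},\qquad \hat f(z)=\frac1N\sum_{t=N+1}^T\kappa_h(z-\hat\varepsilon_t).$$

The density $\tilde f$ is $\hat f$ standardized to mean 0 and variance 1. The conditional law of (2) is denoted by $P^*$.

### 2.2. A necessary and sufficient condition

Put $I_k=[k,k+1]$ for $k\in\mathbb Z$. Let $\mathcal V_n$ be the class of Borel functions on $\mathbb R^n$ that have total variation at most 1 on every $I_k$ in each coordinate, for all values of the other coordinates. For laws on $\mathbb R^n$ with finite means define

$$d_n(P,P')=\sup_{F\in\mathcal V_n}\Big|\int F\,\mathrm dP-\int F\,\mathrm dP'\Big|.$$

The law of a process is identified here with that of its coordinates $1,\dots,n$.

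A *root* is a sequence of measurable maps $R_T(x,P)$, of a path $x\in\mathbb R^T$ and a law $P$, into a separable metric space. We call it a *BV root* if the following holds for some constant $K$.

**(R1)** $K^{-1}\sqrt T\,\phi(R_T(\cdot,P))\in\mathcal V_T$ for every $P$ and every real 1-Lipschitz function $\phi$.

**(R2)** The distance between $R_T(x,P)$ and $R_T(x,P')$ is at most $KT^{-1/2}d_T(P,P')$.

The basic case is $R_T=S_T(x)-\int S_T\,\mathrm dP$ with $K^{-1}\sqrt T S_T\in\mathcal V_T$. With the usual root-$T$ scaling, examples of BV roots are:

- means of Lipschitz functions of finitely many lags, their partial sum processes, and CUSUM statistics;
- Kendall's serial rank correlation and correlation integrals;
- Kolmogorov–Smirnov distances for the joint distribution of consecutive observations (each one-sided supremum is monotone in every observation);
- the centred value of $T^{-1/2}\inf_{y\in A_T}\sum_t|x_t-y_t|$, for arbitrary non-empty sets $A_T\subset\mathbb R^T$;
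- Lipschitz functions of finitely many BV roots.

Kernel smoothers with their usual scaling, sample extremes and autocovariances of untruncated data are not BV roots.

Let $\mathcal L_T(\theta)$ be the law of $R_T(X_1,\dots,X_T,P_\theta)$ under $P_\theta$. Its bootstrap estimate $\mathcal L_T^*$ is the law of $R_T(X_1^*,\dots,X_T^*,P^*)$ under $P^*$. We compare laws in the bounded Lipschitz metric $d_{\rm BL}$.

A *direction* is a triple $\eta=(\eta_1,\eta_2,\eta_3)$ of compactly supported $C^\infty$ functions with $\int z^j\eta_3(z)\,\mathrm dz=0$ for $j=0,1,2$. The local alternative $\theta_T^\eta=\theta+T^{-1/2}\eta$ belongs to $\Theta(2L)$ for large $T$.

**Theorem 1.** *Let $\theta\in\Theta(L)$. For every BV root the following statements are equivalent.*

(i) *$d_{\rm BL}(\mathcal L_T^*,\mathcal L_T(\theta))\to0$ in probability under $\theta$.*

(ii) *$d_{\rm BL}(\mathcal L_T(\theta_T^\eta),\mathcal L_T(\theta))\to0$ for every direction $\eta$.*

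(iii) *There is an estimator $\hat{\mathcal L}_T$ such that, for every direction $\eta$, $d_{\rm BL}(\hat{\mathcal L}_T,\mathcal L_T(\theta_T^\eta))\to0$ in probability under $\theta_T^\eta$.*

*If they hold, one can take $\hat{\mathcal L}_T=\mathcal L_T^*$ in* (iii).

Condition (ii) does not involve the bootstrap process. In particular, an expansion under the true model never has to be repeated in the bootstrap world.

**Corollary.** *Let $\theta\in\Theta(L)$ and $R_T=S_T-\int S_T\,\mathrm dP$ with $K^{-1}\sqrt TS_T\in\mathcal V_T$. Suppose that, under $\theta$,*

$$R_T=T^{-1/2}\sum_{t=r+1}^Tg(X_{t-r},\dots,X_t)+o_P(1),$$

*where $\mathrm Eg=0$ and $\mathrm E|g|^3<\infty$. Then* (i) *holds.*

The conditions can fail. A classical example is $\sqrt T(|\bar X|-|\mathrm E\bar X|)$ at Gaussian white noise. Under $\theta_T^\eta$ its limit is $|\xi+\mu|-|\mu|$, with $\xi$ standard normal and $\mu=\int\eta_1\pi$.

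### 2.3. Consistency for almost every model

Put $w(x)=1+|x|$. Take directions $\eta^{(1)},\eta^{(2)},\dots$ that are dense among all directions for the norm $\sum_i\int w^2|\eta_i|$. Given $\theta_0\in\Theta(L_0)$ with $L_0<L$, put

$$\theta(\xi)=\theta_0+\sum_jc_j\xi_j\eta^{(j)},\qquad \xi\in[-1,1]^{\mathbb N}.$$

We choose $c_j>0$ such that $\sum_jc_j\big(\|\eta_1^{(j)}\|_{C^1}+\|\eta_2^{(j)}\|_{C^1}+\|\eta_3^{(j)}/f_0\|_{C^2}\big)$ is small enough for all $\theta(\xi)$ to lie in $\Theta(L)$. Let $\Lambda$ be the law under which the $\xi_j$ are independent and uniform. This describes an arbitrarily small random perturbation of $\theta_0$, chosen without reference to any statistic.

**Theorem 2.** *For a BV root, let $A$ be the set of $\xi$ for which $\mathcal L_T(\theta(\xi))$ converges weakly. Then*

$$\int_A\mathrm E_{\theta(\xi)}\,d_{\rm BL}\big(\mathcal L_T^*,\mathcal L_T(\theta(\xi))\big)\,\Lambda(\mathrm d\xi)\to0.$$

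The limit laws need not be normal, nor depend continuously on the model.

### 2.4. Approximation of the whole process

For functions with $\int w^2|g|<\infty$ define

$$\|g\|=\sum_{k\in\mathbb Z}w(k)^2\sup_{x\in I_k}\Big|\int_k^xg\Big|.$$

The completion under this norm is a separable Banach space $\mathbb B$. On $\mathbb B^3$ we use the sum of the three norms. With $\Delta=|\tilde m-m|+|\tilde\sigma-\sigma|$, put

$$D(\tilde\theta,\theta)=\big((\tilde m-m)\pi,\ (\tilde\sigma-\sigma)\pi,\ \tilde f-f\big)\in\mathbb B^3,$$

$$Q(\tilde\theta,\theta)=\int w^2\Delta^2\pi+\int w^2\big(\tilde f^{1/2}-f^{1/2}\big)^2.$$

The next theorem is deterministic. It says that only the integrated pilot errors matter to first order. No smoothness of the pilots is required.

**Theorem 3.** *There are $\delta_0>0$ and $C$, depending only on $L,a,b$, with the following property. Let $\theta\in\Theta(2L)$. Let $\tilde m,\tilde\sigma$ be any measurable functions satisfying* (3), *and let $\tilde f$ be any density with mean 0, variance 1 and $\int|\tilde f-f|\le\delta_0$. Then, for all $n$,*

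$$d_n(P^*,P_\theta)\le C+Cn\big\{\|D(\tilde\theta,\theta)\|+Q(\tilde\theta,\theta)\big\}.$$

**Theorem 4.** *The estimates of Section 2.1 have the following properties.*

(a) *Uniformly in $\theta\in\Theta(2L)$, $\|D(\tilde\theta,\theta)\|=O_P(T^{-1/2})$ and $Q(\tilde\theta,\theta)=o_P(T^{-1/2})$.*

(b) *For each $\theta\in\Theta(L)$ there is a random element $Z$ of $\mathbb B^3$ such that, for every direction $\eta$, $\sqrt T\,D(\tilde\theta,\theta_T^\eta)$ converges in distribution to $Z$ under $\theta_T^\eta$.*

Theorems 1 and 2 hold for any other pilots that satisfy (3), have a standardized $\tilde f$, and have properties (a) and (b).

We call a coupling of two processes *non-anticipating* if, for each process and each $t\ge2$, the conditional law of its value at time $t$ given both pasts equals that given its own past. Couplings built from i.i.d. pairs of innovations are of this type.

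**Theorem 5.** (a) *Uniformly in $\theta\in\Theta(L)$, $\sup_nd_n(P^*,P_\theta)/(1+nT^{-1/2})=O_P(1)$. In particular, given the data, $X^*$ can be coupled with a process $\tilde X$ of law $P_\theta$ such that*

$$\frac1T\sum_{t=1}^T\mathrm E^*|X_t^*-\tilde X_t|=O_P(T^{-1/2}). \tag{4}$$

(b) *Let $a=b=0$ and $L\ge4$. There is $c_1>0$ such that, for large $T$ and any data-dependent choice of the law of $X^*$, some $\theta\in\Theta(L)$ has the following property. With probability at least $1/2$, the left-hand side of* (4) *is at least $c_1T^{-1/3}$ for all non-anticipating couplings.*

The rate in (4) is optimal, since Gaussian white noises with means 0 and $T^{-1/2}$ cannot be distinguished consistently.

## 3. Proofs

Unless stated otherwise, $\theta\in\Theta(2L)$ and $C$ denotes constants that depend only on $L,a,b$. We write $W(u,y)=w(u)+w(y)$ and $\mathcal F_t=\sigma(X_0,\dots,X_t)$. The transition densities of (1) and (2) are $p(u,y)$ and $q(u,y)$, and $\mathsf P$ is the transition operator of (1).

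### 3.1. Preliminaries

Put $\ell=\log f$. Integrating $f(z+s)\ge f(z)\exp\{\ell'(z)s-Ls^2\}$ over $s$ gives $f\le C\exp\{-\ell'^2/(4L)\}$. By Chebyshev's inequality, $f\ge3/16$ at some point of $[-2,2]$, and there $|\ell'|\le C$. Hence

$$e^{-Cw^2}\le f\le C,\qquad \ell'^2\le C\log(C/f),\qquad |f'|\le Cwf,\qquad |f''|\le Cw^2f. \tag{5}$$

Also $w^2f\le C$, because $w^2f$ and its derivative have bounded $L^1$ norms.

For $\vartheta=(\mu,s)$ put $z=(y-\mu)/s$ and $\varphi_\vartheta(y)=f(z)/s$. Let

$$\mathcal K_u=\{\vartheta:\ |\mu|\le6Lw(u),\ 1/(3L)\le s\le3Lw(u)\}.$$

On this convex set, the first and second derivatives of $\varphi_\vartheta$ in $\vartheta$ are bounded by $Cw(z)^2\varphi_\vartheta$ and $Cw(z)^4\varphi_\vartheta$. Moreover, $W(u,y)\le Cw(u)w(z)$ and $w(z)\le CW(u,y)$. Taylor's formula gives, for $\vartheta,\vartheta'\in\mathcal K_u$,

$$\int W(u,y)^2\Big\{\big|\varphi_{\vartheta'}-\varphi_\vartheta-(\vartheta'-\vartheta)\cdot\nabla\varphi_\vartheta\big|+\big(\varphi_{\vartheta'}^{1/2}-\varphi_\vartheta^{1/2}\big)^2\Big\}\mathrm dy\le Cw(u)^2|\vartheta'-\vartheta|^2. \tag{6}$$

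Let $[g]_k$ be the supremum of $|g|$ on $I_k$ plus the variation of $g$ on $I_k$. Then $[g_1g_2]_k\le[g_1]_k[g_2]_k$, and $[g]_k\le|g(k)|+2\int_{I_k}|g'|$ for absolutely continuous $g$. Since $m$ and $\sigma$ are Lipschitz, the derivative bounds yield

$$\int w(y)^j\Big\{[p(\cdot,y)]_k+\sum_{i=1}^2\big[\partial_i\varphi_{m(\cdot),\sigma(\cdot)}(y)\big]_k\Big\}\mathrm dy\le Cw(k)^j,\qquad j=0,1. \tag{7}$$

Integration by parts on each $I_k$ shows that

$$\Big|\int Ag\Big|\le\|g\|\,\sup_k\frac{[A]_k}{w(k)^2}. \tag{8}$$

In particular, $g\mapsto\int z^jg(z)\,\mathrm dz$ is continuous on $\mathbb B$ for $j=0,1,2$. Note also that $\|g\|\le C\int w^2|g|$.

**Lemma 3.1.** *There are $\lambda<1$ and $\delta_0>0$ such that, for $1\le j\le30$, two copies of* (1) *started at $x$ and $x'$ can be coupled with*

$$\mathrm E\,1\{X_t\ne X_t'\}\{w(X_t)^j+w(X_t')^j\}\le C\lambda^t\{w(x)^j+w(x')^j\}.$$

*For $j=1$ the same holds for the recursion* (2) *under the assumptions of Theorem 3.*

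**Proof.** We follow Hairer and Mattingly (2011). Let $V(x)=|x|^j$. Minkowski's inequality and (A3) give $\mathsf PV\le\lambda_0V+C_0$ with $\lambda_0<1$. For (2) and $j=1$ this follows from (3) and $\mathrm E^*|\varepsilon_1^*|\le1\le\gamma$.

Put $s=V(x)+V(x')$ and $s_0=4C_0/(1-\lambda_0)$. If $s\le s_0$, the locations and scales at $x$ and $x'$ lie in a fixed compact set. By (5), the two transition laws formed with $f$ then have common mass at least $2\delta_0$, for some $\delta_0>0$. Those formed with $\tilde f$ have common mass at least $\delta_0$.

Couple maximally at each step, and put $\Phi=1\{x\ne x'\}(B+s)$ with $B=4C_0/\delta_0$. For $x\ne x'$, the mean of $\Phi$ after one step is at most $B+(1+\lambda_0)s/2$ if $s>s_0$, and at most $(1-\delta_0/2)B+\lambda_0s$ otherwise. In both cases it is at most $\lambda\Phi$ with $\lambda<1$. Iteration gives the claim. □

It follows that (1) is geometrically mixing, that $\int w^{30}\pi\le C$, and that

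$$\Big|\mathsf P^tg-\int g\pi\Big|\le C\lambda^tw^j\qquad\text{if }|g|\le w^j. \tag{9}$$

Summing covariances, we obtain

$$\operatorname{var}\sum_{t=1}^Ng(X_{t-1})\le CN\int w|g|\pi\qquad\text{if }|g|\le w. \tag{10}$$

By (5) and $\pi(y)=\int p(u,y)\pi(u)\,\mathrm du$, the density $\pi$ is continuously differentiable and $e^{-Cw^2}\le\pi\le C$.

**Lemma 3.2.** *Let $\theta\in\Theta(L)$, let $\eta$ be a direction, and let $\pi^\eta$ be the stationary density of $\theta_T^\eta$. Then*

$$\sup|\pi^\eta-\pi|+\int w^5|\pi^\eta-\pi|=O(T^{-1/2}). \tag{11}$$

*Under $\theta$, the log-likelihood ratio of $\theta_T^\eta$ to $\theta$ is $T^{-1/2}\sum_t\dot l_t-\frac12\mathrm E\dot l_1^2+o_P(1)$. Here $\dot l_t=\dot l(X_{t-1},X_t)$ are martingale differences bounded by a multiple of $w(\varepsilon_t)^2$. In particular, the two sequences of laws are mutually contiguous.*

**Proof.** In this proof constants may depend on $\theta$ and $\eta$. Let $p_s$ be the transition density of $\theta+s\eta$ for small $s$, and let $z_s$ be the corresponding innovation. By (5) and (A2), the first two derivatives of $\log p_s$ in $s$ are continuous and bounded by $Cw(z_s)^2$. Also $w(z_s)$ is comparable to $w(z_0)$. Therefore

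$$\sup|p_s-p|\le C|s|,\qquad \int w(y)^5|p_s-p|(u,y)\,\mathrm dy\le C|s|w(u)^5.$$

Take $s=T^{-1/2}$, and let $\mathsf P_s$ be the operator of $p_s$. The signed measure $\nu=\pi^\eta(\mathsf P_s-\mathsf P)$ has total mass 0, and $\pi^\eta-\pi=\sum_{t\ge0}\nu\mathsf P^t$. So (9) bounds the integral in (11). The identity $\pi^\eta-\pi=\nu+(\pi^\eta-\pi)\mathsf P$ then bounds the supremum.

By (11), the initial observation contributes $o_P(1)$ to the log-likelihood ratio. Expand the other terms to second order in $s$, and apply the ergodic theorem and dominated convergence. Differentiating $\int p_s\,\mathrm dy=1$ twice gives the martingale property and identifies the second-order term. Contiguity follows from the martingale central limit theorem and Le Cam's first lemma. □

### 3.2. Proof of Theorem 1 and the Corollary

We use Theorems 3 and 4, whose proofs depend only on Section 3.1. Put $Z_T=\sqrt T\,D(\tilde\theta,\theta)$ and $\iota\eta=(\eta_1\pi,\eta_2\pi,\eta_3)$. We first show that, under $\theta$,

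$$\sqrt T\,D(\tilde\theta,\theta_T^\eta)=Z_T-\iota\eta+o_P(1),\qquad Q(\tilde\theta,\theta_T^\eta)=o_P(T^{-1/2}). \tag{12}$$

If $\pi^\eta$ is replaced by $\pi$ in the definitions, the first statement is an identity and the second follows from Theorem 4(a). Since $\Delta\le Cw$, this replacement changes $D$ and $Q$ by at most a multiple of $\int w^3(\Delta+T^{-1/2})|\pi^\eta-\pi|$. By (11), for every $M>0$ this is at most a fixed multiple of

$$T^{-1/2}\Big\{\int_{-M}^Mw^3(\Delta+T^{-1/2})+M^{-1}\Big\}.$$

The last integral is $o_P(1)$ by Theorem 4(a), because $\pi$ is bounded below on $[-M,M]$. This proves (12). By contiguity, (12) also holds under every local alternative.

Two consequences follow. First, by Theorem 4(b),

$$Z_T\to Z+\iota\eta\quad\text{in distribution under }\theta_T^\eta. \tag{13}$$

Second, (R1) and (R2) give $d_{\rm BL}(\mathcal L_T^*,\mathcal L_T(\theta_T^\eta))\le2KT^{-1/2}d_T(P^*,P_{\theta_T^\eta})$. By (12), Theorem 3 applies at $\theta_T^\eta$ with probability tending to one. Hence, under every local alternative,

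$$d_{\rm BL}\big(\mathcal L_T^*,\mathcal L_T(\theta_T^\eta)\big)\le CK\|Z_T-\iota\eta\|+o_P(1), \tag{14}$$

where $C$ does not depend on $\eta$.

Let $\mathbb B_0$ be the closed subspace of $\mathbb B^3$ in which the third component has vanishing moments of orders 0, 1 and 2. It contains $Z_T$, and therefore $Z$. The points $\iota\eta$ are dense in $\mathbb B_0$. Indeed, $\pi$ is positive and continuous, and a dense subspace meets a closed subspace of finite codimension in a dense set.

*(ii) implies (i).* Let $\delta>0$. By tightness of $Z_T$ there is a finite set of directions such that, with probability at least $1-\delta$, one of them satisfies $\|Z_T-\iota\eta\|<\delta$. On this event, (14) and (ii) give $d_{\rm BL}(\mathcal L_T^*,\mathcal L_T(\theta))\le CK\delta+o_P(1)$.

*(i) implies (ii).* Fix $\eta$, $\delta>0$ and a point $z$ in the support of $Z$. Choose a direction $\eta'$ with $\|z+\iota\eta'-\iota\eta\|<\delta$. By (13), the probability under $\theta_T^{\eta'}$ of the event $\|Z_T-\iota\eta\|<2\delta$ has a positive lower limit. By contiguity, the convergence in (i) also holds under $\theta_T^{\eta'}$. Together with (14), this shows that the non-random sequence $d_{\rm BL}(\mathcal L_T(\theta_T^\eta),\mathcal L_T(\theta))$ has upper limit at most $2CK\delta$.

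*(iii) implies (ii).* By the case $\eta=0$ and contiguity, $d_{\rm BL}(\hat{\mathcal L}_T,\mathcal L_T(\theta))\to0$ in probability under $\theta_T^\eta$. Now use the triangle inequality.

Finally, (i), (ii) and contiguity give (iii) with $\hat{\mathcal L}_T=\mathcal L_T^*$. This proves Theorem 1. □

For the Corollary, the central limit theorem for geometrically mixing sequences shows that $R_T$ and $T^{-1/2}\sum\dot l_t$ are jointly asymptotically normal under $\theta$. By Le Cam's third lemma (van der Vaart 1998, Example 6.7), $S_T-\mathrm E_\theta S_T$ has a limit $N(\mu_\eta,v)$ under $\theta_T^\eta$, where $v$ does not depend on $\eta$.

By Lemma 3.1, $\mathrm E[S_T\mid X_1,\dots,X_t]$ changes by at most $CKT^{-1/2}w(X_t)$ when $X_t$ is replaced by 0. The martingale decomposition of $S_T$ therefore shows that its variance is bounded uniformly over $\Theta(2L)$. So the means converge to $\mu_\eta$ as well. Thus $\mathcal L_T(\theta_T^\eta)\to N(0,v)$ for every $\eta$, and (ii) holds. □

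### 3.3. Proof of Theorem 2

We use a translation argument that goes back to Bahadur (1964). Write $\mathcal L_T(\xi)$ for $\mathcal L_T(\theta(\xi))$. The transition densities depend continuously on $\xi$, and by (9) so do the stationary densities. By Scheffé's lemma, the moment bounds and (R2), the map $\mathcal L_T$ is continuous. Hence $A$ and the limit $\mathcal L(\xi)$ on $A$ are measurable.

Put $e_T(\xi)=d_{\rm BL}(\mathcal L_T(\xi),\mathcal L(\xi))$ on $A$ and $e_T=0$ elsewhere. Then $\int e_T\,\mathrm d\Lambda\to0$. Fix $j$, and let $\xi'$ be $\xi$ with $c_j^{-1}T^{-1/2}$ added to its $j$th coordinate. Then $\theta(\xi')=\theta(\xi)+T^{-1/2}\eta^{(j)}$. If both $\xi$ and $\xi'$ lie in $A$,

$$d_{\rm BL}(\mathcal L_T(\xi'),\mathcal L_T(\xi))\le e_T(\xi')+d_{\rm BL}(\mathcal L(\xi'),\mathcal L(\xi))+e_T(\xi).$$

Translation preserves Lebesgue measure in the $j$th coordinate, so the first and last terms tend to 0 in $\Lambda$-measure. A measurable map into a separable metric space is continuous in measure under translations. This disposes of the middle term, and also shows that $\Lambda(\xi\in A,\ \xi'\notin A)\to0$.

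Every subsequence therefore has a further subsequence along which, for almost all $\xi\in A$, statement (ii) holds at $\theta(\xi)$ for all $\eta^{(j)}$. The proof that (ii) implies (i) needs only a dense set of directions, and it works along subsequences. Dominated convergence completes the proof. □

### 3.4. Proof of Theorem 3

Let $F\in\mathcal V_n$, regarded as a function of infinite sequences. Then

$$|F(x)-F(x')|\le\sum_t1\{x_t\ne x_t'\}\,W(x_t,x_t').$$

Let $F_t(x_1,\dots,x_t)$ be the expectation of $F$ when the path is continued from $x_t$ with the kernel $q$. By Lemma 3.1, $F_t$ changes by at most $Cw(x_t)$ when $x_t$ is replaced by 0. Telescoping gives

$$\Big|\int F\,\mathrm dP_\theta-\int F\,\mathrm dP^*\Big|\le C+\sum_{t=2}^n|\tau_t|,\qquad \tau_t=\mathrm E_\theta\int(q-p)(X_{t-1},y)\,F_t(X_1,\dots,X_{t-1},y)\,\mathrm dy.$$

We show that $|\tau_t|\le C(\|D\|+Q)$. The difficulty is that $F_t$ inherits the roughness of $\tilde m$ and $\tilde\sigma$ in its last argument.

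*Step 1: the following transition.* Define the random functions

$$U(u,y,v)=F_{t+1}(X_1,\dots,X_{t-2},u,y,v)-F_{t+1}(X_1,\dots,X_{t-2},0,0,0),$$

$$H(u,y)=\int U(u,y,v)\,p(y,v)\,\mathrm dv.$$

The continuation of the path depends on $(u,y,v)$ only through $v$. Hence $U$ has variation at most 1 on each $I_k$, both in $u$ and in $y$. Also $|U|\le C\{W(u,y)+w(v)\}$. By (7),

$$[H(\cdot,y)]_k\le CW(k,y),\qquad [H(u,\cdot)]_k\le CW(u,k). \tag{15}$$

Since $\int(q-p)(u,y)\,\mathrm dy=0$, we may replace $F_t$ in $\tau_t$ by $\int U(X_{t-1},y,v)q(y,v)\,\mathrm dv$. Put $e(y)^2=\int(\sqrt q-\sqrt p)^2(y,v)\,\mathrm dv\le2$. The Cauchy–Schwarz inequality gives

$$\Big|\int U(u,y,v)\,q(y,v)\,\mathrm dv-H(u,y)\Big|\le CW(u,y)\,e(y).$$

From $|q-p|\le(\sqrt q-\sqrt p)^2+2\sqrt p\,|\sqrt q-\sqrt p|$ we obtain, at the point $(u,y)$,

$$|q-p|\,W\,e(y)\le3W^2(\sqrt q-\sqrt p)^2+p\,e(y)^2.$$

Integrate against $\pi(u)\,\mathrm du\,\mathrm dy$, and use stationarity for the last term. This shows that the error caused by using $H$ in $\tau_t$ is at most

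$$C\iint\pi(u)W(u,y)^2(\sqrt q-\sqrt p)^2(u,y)\,\mathrm dy\,\mathrm du\le CQ.$$

For the last inequality insert $q_0(u,y)=\varphi_{\tilde m(u),\tilde\sigma(u)}(y)$. Compare $q$ with $q_0$ by a change of variables, and $q_0$ with $p$ by (6).

*Step 2: the past.* Put $r(u)=p(X_{t-2},u)/\pi(u)$, so that $\mathrm Er(u)=1$. With $G(u,y)=\mathrm E[r(u)H(u,y)]$, Step 1 gives

$$\tau_t=\iint\pi(u)\,G(u,y)\,(q-p)(u,y)\,\mathrm dy\,\mathrm du+O(Q).$$

By (5) and Jensen's inequality for the probability measure with density $r(u)$,

$$\mathrm E|r'(u)|\le\frac{2\,\mathrm E|\partial_up(X_{t-2},u)|}{\pi(u)}\le C\Big\{\mathrm E\Big[r(u)\log\frac C{p(X_{t-2},u)}\Big]\Big\}^{1/2}\le C\Big\{\log\frac C{\pi(u)}\Big\}^{1/2}\le Cw(u).$$

Thus the mean of $[r]_k$ is at most $Cw(k)$, and (15) yields

$$[G(\cdot,y)]_k\le Cw(k)W(k,y),\qquad [G(u,\cdot)]_k\le CW(u,k). \tag{16}$$

*Step 3: linearization.* Write $q-p=(q-q_0)+(q_0-p)$. The first part contributes $\int\psi(\tilde f-f)$, where

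$$\psi(z)=\int\pi(u)\,G\big(u,\tilde m(u)+\tilde\sigma(u)z\big)\,\mathrm du.$$

As $z$ runs through $I_k$, the second argument of $G$ crosses at most $Cw(u)$ unit intervals and is bounded by $Cw(u)w(k)$. So $[\psi]_k\le Cw(k)$ by (16).

By (6), the second part contributes

$$\int A_1(\tilde m-m)\pi+\int A_2(\tilde\sigma-\sigma)\pi+O(Q),\qquad A_i(u)=\int G(u,y)\,\partial_i\varphi_{m(u),\sigma(u)}(y)\,\mathrm dy.$$

By (7) and (16), $[A_i]_k\le Cw(k)^2$. Three applications of (8) finish the proof. □

### 3.5. Proof of Theorem 4

The bounds in the next three lemmas are uniform in $\theta\in\Theta(2L)$. We put $M=\lceil T^{1/50}\rceil$.

**Lemma 3.3.** *Suppose that random functions $g_T$ satisfy*

$$\mathrm E\Big(\int_Jg_T\Big)^4\le Cw(k)^{-16}|J|^{5/4} \tag{17}$$

*for all $k$ and all dyadic intervals $J\subset I_k$. Then $\mathrm E\|g_T\|\le C$, and $(g_T)$ is tight in $\mathbb B$.*

**Proof.** The maximum of $|\int_Jg_T|$ over the dyadic $J\subset I_k$ of length $2^{-j}$ has mean at most $Cw(k)^{-4}2^{-j/16}$. Summing over $j$, and over $k$ with weights $w(k)^2$, bounds $\mathrm E\|g_T\|$.

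Now replace $g_T$ by its averages over intervals of length $2^{-j}$ in $[-j,j]$, and by 0 elsewhere. The same sums show that the expected norm of the error tends to 0 as $j\to\infty$, uniformly in $T$. For fixed $j$ the approximations are bounded in probability and lie in a finite-dimensional space. □

For an interval $J$ define the martingale sums

$$S_1(J)=\frac1{\sqrt N}\sum_{t=1}^N(1_J\sigma)(X_{t-1})\,\varepsilon_t,\qquad S_2(J)=\frac1{\sqrt N}\sum_{t=1}^N(1_J\sigma)(X_{t-1})\,\frac{\varepsilon_t^2-1}2.$$

Let $g_i$ be the function equal to $S_i(c)/h$ on each cell $c$.

**Lemma 3.4.** *The functions $g_1,g_2$ satisfy* (17). *Furthermore, $\mathrm E\int w^2\Delta^2\pi=o(T^{-1/2})$ and, in $\mathbb B$,*

$$\sqrt N(\tilde m-m)\pi=g_1+o_P(1),\qquad \sqrt N(\tilde\sigma-\sigma)\pi=g_2+o_P(1).$$

**Proof.** Let $J\subset I_k$ be dyadic with $|J|\ge h$, and write $S_i(J)=N^{-1/2}\sum d_t$. Since $p$ is bounded,

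$$\mathrm Ed_t^2\le Cw(k)^2\pi(J),\qquad \mathrm Ed_t^4\le Cw(k)^4\pi(J),\qquad \mathrm E[d_t^2\mid\mathcal F_{t-2}]\le Cw(k)^2|J|.$$

Burkholder's inequality gives

$$\mathrm ES_i(J)^4\le CN^{-2}\,\mathrm E\Big(\sum d_t^2\Big)^2\le Cw(k)^4\pi(J)(|J|+N^{-1}).$$

This implies (17), because $\pi(J)\le C\min\{|J|,w(k)^{-30}\}$. For $|J|<h$, (17) follows because $g_i$ is constant on cells.

Fix a cell $c$. Put $\pi_c=\pi(c)$ and $w_c=\sup_cw$. Let $m_c$, $\sigma_c$ and $v_c$ be the $\pi$-averages over $c$ of $m$, $\sigma$ and $\sigma^2+(m-m_c)^2$. Then $\sqrt{v_c}=\sigma_c+O(h^2)$. Put $\zeta_i=S_i(c)/(\sqrt N\pi_c)$, and define $\nu,\omega_1,\omega_2$ by

$$\frac1{N\pi_c}\sum_{t=1}^N1_c(X_{t-1})\Big(1,\ X_t-m_c,\ \frac{(X_t-m_c)^2-v_c}{2\sqrt{v_c}}\Big)=(\nu,\ \zeta_1+\omega_1,\ \zeta_2+\omega_2).$$

Each summand of $\omega_i$ consists of a centred function of $X_{t-1}$ that is bounded by $Ch$, and of multiples of $\varepsilon_t$ and $\varepsilon_t^2-1$ with predictable coefficients bounded by $Ch$. All of these vanish unless $X_{t-1}\in c$. With $Y_c=h+|\nu-1|+\sum_i(|\zeta_i|+|\omega_i|)$, inequality (10) gives

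$$\mathrm E\omega_i^2\le\frac{Ch^2w_c}{N\pi_c},\qquad \mathrm EY_c^2\le C\Big(h^2+\frac{w_c^2}{N\pi_c}\Big). \tag{18}$$

For a non-empty cell,

$$\hat m_c-m_c=\frac{\zeta_1+\omega_1}\nu,\qquad \hat\sigma_c^2=v_c+2\sqrt{v_c}\,\frac{\zeta_2+\omega_2}\nu-(\hat m_c-m_c)^2.$$

If $Y_c$ is below a small constant, the truncation (3) is inactive and we can expand these expressions. Otherwise we use (3). In both cases we have, on $c$,

$$|\tilde m-m_c-\zeta_1-\omega_1|+|\tilde\sigma-\sigma_c-\zeta_2-\omega_2|\le Cw_cY_c^2,\qquad \Delta\le Cw_c\min(1,Y_c). \tag{19}$$

By (18),

$$\sum_{c\subset[-M,M]}\pi_cw_c^4\,\mathrm EY_c^2+\int_{|x|\ge M}w^4\pi\le C\Big(h^2+\frac{M^7}{Nh}+M^{-26}\Big)=o(T^{-1/2}). \tag{20}$$

This proves the statement on $\Delta$.

On $c$ we now write

$$(\tilde m-m)\pi-\frac{g_1}{\sqrt N}=(\tilde m-m_c-\zeta_1-\omega_1)\pi+\omega_1\pi+\Big\{(m_c-m)\pi+\frac{S_1(c)}{\sqrt N}\Big(\frac\pi{\pi_c}-\frac1h\Big)\Big\}.$$

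Outside $[-M,M]$, both terms on the left have expected norm $o(T^{-1/2})$, by (20) and the proof of Lemma 3.3. Inside, (19) and (20) cover the first term on the right. By (18), the second has expected norm at most

$$ChN^{-1/2}\sum_cw_c^{5/2}\pi_c^{1/2}\le C(h/N)^{1/2}.$$

The term in braces integrates to 0 over every cell. Its expected norm is therefore at most

$$C\sum_kw(k)^2\,\mathrm E\max_{c\subset I_k}\big\{h\pi_c+N^{-1/2}|S_1(c)|\big\}\le C\big(h^{5/3}+N^{-1/2}h^{1/16}\big),$$

where we used (17) and $\pi_c\le Ch^{2/3}w_c^{-10}$. All these bounds are $o(T^{-1/2})$. The proof for $\tilde\sigma$ is identical. □

Put $\alpha=(m-\tilde m)/\tilde\sigma$ and $\beta=\sigma/\tilde\sigma-1$. These functions are $\mathcal F_N$-measurable, and $|\alpha|+|\beta|\le C\Delta\le Cw$. For $t>N$,

$$\hat\varepsilon_t=\alpha(X_{t-1})+\{1+\beta(X_{t-1})\}\varepsilon_t.$$

Hence $\mathrm E|\hat\varepsilon_t|^{30}\le C$, and the density $f_t$ of $\hat\varepsilon_t$ given $\mathcal F_{t-1}$ is at most $Cw(X_{t-1})$. We write

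$$\langle g\rangle=\frac1N\sum_{t>N}g(X_{t-1}),\qquad \bar f=\frac1N\sum_{t>N}\kappa_h*f_t,\qquad g_3=\sqrt N(\hat f-\bar f).$$

**Lemma 3.5.** *The function $g_3$ satisfies* (17). *Furthermore, $\langle\alpha\rangle$ and $\langle\beta\rangle$ are $O_P(T^{-1/2})$, and*

$$\hat f-f=N^{-1/2}g_3-\langle\alpha\rangle f'-\langle\beta\rangle(zf)'+o_P(T^{-1/2})\quad\text{in }\mathbb B, \tag{21}$$

$$\int w^2\big(\hat f^{1/2}-f^{1/2}\big)^2=o_P(T^{-1/2}). \tag{22}$$

**Proof.** For $J\subset I_k$ put $\chi=\kappa_h*1_J$ and $s_t=\mathrm E[\chi(\hat\varepsilon_t)\mid\mathcal F_{t-1}]$. Then $\chi\le\min(1,|J|/h)$, $s_t\le Cw(X_{t-1})|J|$ and $\mathrm Es_t\le Cw(k)^{-30}$. Rosenthal's inequality for martingales (Hall and Heyde 1980, Theorem 2.12) and Hölder's inequality give

$$\mathrm E\Big(\int_Jg_3\Big)^4\le C\max_t\Big\{\mathrm Es_t^2+\frac{|J|}{Nh}\mathrm Es_t\Big\}\le C|J|^{5/4}\max_t\mathrm E\big[w(X_{t-1})^{5/4}s_t^{3/4}\big]\le C|J|^{5/4}w(k)^{-22}.$$

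This proves (17).

Next apply (9) conditionally on $\mathcal F_N$. This gives

$$\mathrm E\langle w^2\Delta^2\rangle\le\mathrm E\int w^2\Delta^2\pi+\frac CN=o(T^{-1/2}),\qquad \mathrm E\Big(\langle\alpha\rangle-\int\alpha\pi\Big)^2\le\frac CN.$$

Since $\alpha=(m-\tilde m)/\sigma+O(\Delta^2)$, Lemma 3.4 and (8) show that $\int\alpha\pi=O_P(T^{-1/2})$. The same argument applies to $\beta$. After the substitution $y=\tilde m(u)+\tilde\sigma(u)z$, inequality (6) yields

$$\int w^2\big|f_t-f+\alpha(X_{t-1})f'+\beta(X_{t-1})(zf)'\big|\le C(w^2\Delta^2)(X_{t-1}).$$

Convolution with $\kappa_h$ is bounded for the norm $\int w^2|\cdot|$. By (5), it changes $f$ by $O(h^2)$, and it changes $f'$ and $(zf)'$ by $O(h)$. Averaging over $t$ proves (21).

For (22), note that $\bar f$ is a mixture of the densities $f_t(\cdot-s)$ with $|s|\le h$. Convexity and (6) give

$$\int w^2\big(\bar f^{1/2}-f^{1/2}\big)^2\le C\langle w^2\Delta^2+h^2w^4\rangle=o_P(T^{-1/2}).$$

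It remains to compare $\hat f$ with $\bar f$. Fix $z$ and put $\tau=1/(Nh)$. The difference $\hat f(z)-\bar f(z)$ is the final value $B_N$ of a martingale $(B_j)$, whose predictable variation $(V_j)$ satisfies $V_N\le\tau\bar f(z)\le N\tau^2$. Since $V_j$ is predictable and increasing, successive conditioning gives

$$\mathrm E\frac{B_N^2}{\tau^2+V_N}\le\mathrm E\sum_j\frac{V_j-V_{j-1}}{\tau^2+V_j}\le\log(1+N).$$

For $x,y\ge0$ we have $(\sqrt x-\sqrt y)^2\le\tau+2(x-y)^2/(\tau+y)$. Hence $\mathrm E\{\hat f(z)^{1/2}-\bar f(z)^{1/2}\}^2\le C\tau\log N$. For $|z|>M$ we use instead the bound $\hat f+\bar f$ and the moments of $\hat\varepsilon_t$. Altogether,

$$\mathrm E\int w^2\big(\hat f^{1/2}-\bar f^{1/2}\big)^2\le C\big(M^3\tau\log N+M^{-28}\big)=o(T^{-1/2}).\qquad\square$$

We now prove Theorem 4. Let $\hat\mu$ and $\hat s$ be the mean and standard deviation of $\hat f$. By Lemmas 3.3 and 3.5, $\|\hat f-f\|=O_P(T^{-1/2})$. So, by (8), both

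$$\hat\mu=\int z(\hat f-f)\qquad\text{and}\qquad \hat s-1=\tfrac12\int z^2(\hat f-f)+O_P(T^{-1})$$

are $O_P(T^{-1/2})$. Put $(\mathcal Ag)(z)=\hat s\,g(\hat\mu+\hat sz)$, so that $\tilde f=\mathcal A\hat f$. For $|\hat\mu|\le1$ and $1/2\le\hat s\le2$, these operators are uniformly bounded on $\mathbb B$. They also increase weighted Hellinger distances as in (22) by at most a constant factor. By (6), the squared weighted Hellinger distance between $\mathcal Af$ and $f$ is $O_P(T^{-1})$, and

$$\tilde f-f=\mathcal A(\hat f-f)+\hat\mu f'+(\hat s-1)(zf)'+O_P(T^{-1}). \tag{23}$$

Together with Lemma 3.4 and (22), this proves (a).

For (b), apply the lemmas at $\theta_T^\eta$, whose innovation density we denote by $f^\eta$. By (21), the sequence $\sqrt N(\hat f-f^\eta)$ is tight. As $(\hat\mu,\hat s)\to(0,1)$, the operator $\mathcal A$ tends to the identity on smooth compactly supported functions, and hence uniformly on compact subsets of $\mathbb B$. Define the bounded operator

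$$\Gamma g=g+\Big(\int zg\Big)f'+\frac12\Big(\int z^2g\Big)(zf)'.$$

It annihilates $f'$ and $(zf)'$, which are the limits in $\mathbb B$ of $(f^\eta)'$ and $(zf^\eta)'$. So (21), (23) and Lemma 3.4 give

$$\sqrt N\,D(\tilde\theta,\theta_T^\eta)=(g_1,g_2,\Gamma g_3)+o_P(1).$$

The triple $(g_1,g_2,g_3)$ is tight, and its limit is determined by integrals over dyadic intervals. For fixed $J$ and large $T$ we have $\int_Jg_i=S_i(J)$ for $i=1,2$. Moreover,

$$\int_Jg_3=N^{-1/2}\sum_{t>N}\{1_J(\varepsilon_t)-\mathrm E1_J(\varepsilon_t)\}+o_P(1).$$

Indeed, the difference is a martingale sum with variance at most $N^{-1}\sum_t\mathrm E\{\chi(\hat\varepsilon_t)-1_J(\varepsilon_t)\}^2$. This tends to 0 because $\mathrm E\langle\Delta^2\rangle\to0$ and the innovation densities are bounded.

The summands of these martingales have bounded fourth moments. By (10) and (11), their predictable covariations converge in probability to constants that do not depend on $\eta$. The martingale central limit theorem now gives (b). □

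### 3.6. Proof of Theorem 5

The first statement of (a) follows from Theorems 3 and 4(a), since $\int|\tilde f-f|\le2Q^{1/2}$. The class $\mathcal V_T$ contains all functions that are 1-Lipschitz for the $\ell^1$ norm. So (4) follows from the Kantorovich–Rubinstein duality.

For (b), take $\sigma=1$, standard normal innovations, and 1-Lipschitz trends with $|m|\le1$. Fix the law of $X^*$, which we may assume to have finite means. Let $\rho(m)$ be the infimum of the left-hand side of (4) over non-anticipating couplings, and put $\mu_t=\mathrm E^*[X_t^*\mid X_1^*,\dots,X_{t-1}^*]$. For any such coupling, conditioning on both pasts gives

$$\mathrm E^*|\mu_t-m(\tilde X_{t-1})|\le\mathrm E^*|X_t^*-\tilde X_t|.$$

Therefore $\sum_{t\ge2}\mathrm E^*|\mu_t-m(X_{t-1}^*)|\le2T\rho(m)$, because the left-hand side does not depend on the coupling. Add this inequality for two trends $m_1,m_2$, and use that $|m_1-m_2|$ is 2-Lipschitz. With $\pi_1$ the stationary density for $m_1$, we obtain

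$$(T-1)\int|m_1-m_2|\,\pi_1\le4T\{\rho(m_1)+\rho(m_2)\}. \tag{24}$$

The density $\pi_1$ is bounded below on $[0,1]$ by an absolute constant.

Let $m$ vanish outside $[0,1]$. On each cell in $[0,1]$, let it be either 0 or $\delta$ times the distance to the boundary of the cell. By the Varshamov–Gilbert lemma, at least $2^{1/(8h)}$ of these functions have pairwise $L^1$ distances of at least $\delta h/32$. The Kullback–Leibler divergences between the corresponding laws of the data are at most $(T+1)\delta^2h^2/8\le2\delta^2/h$. For the initial observation this uses convexity of the divergence.

By (24), at most one of these trends can satisfy $\rho(m)<c_1T^{-1/3}$, if $c_1$ is a small multiple of $\delta$. Selecting it defines a test between them. For small $\delta$ and large $T$, Fano's inequality (Tsybakov 2009, Chapter 2) shows that this test errs with probability at least $1/2$ under one of the models. This proves (b). □
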